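# The time–fuel limits of impulsive spacecraft rendezvous under saturation and dwell time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast a Hill–Clohessy–Wiltshire rendezvous can be completed on a given fuel budget when the impulses on each axis are saturated and separated by a dwell time. For the out-of-plane motion, we determine the minimum time for every initial state, budget and dwell time, up to an additive constant. The uncertainty is at most six orbits if the dwell time is at most one orbit. The answer is generated by two explicit families of periodic firing patterns, and a globally stabilizing hybrid feedback attains the rates of each pattern. For drift-free in-plane states, we obtain the corresponding trade-off up to a constant plus a term of the order of the square root of the along-track offset. Finally, from a state of pure drift, every law that cancels the drift monotonically needs time and fuel quadratic in that drift, although linear growth is achievable.

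## I. Introduction

Servicing, inspection and debris removal require a chaser spacecraft to approach a target with little propellant and within a deadline. On small satellites, the thrusters deliver bounded impulses and must rest between firings. It is therefore useful to know what any guidance law can achieve under these two restrictions. The natural first setting is the Hill–Clohessy–Wiltshire (HCW) model [2].

Seuret, Vazquez and Zaccarian [1] proposed hybrid feedback laws for this setting, using the framework of [3] and following [4]. Their theorems concern stability. Their simulations show that the dwell time trades speed against consumption, but this trade-off is not quantified. Related designs address safety under a dwell time [5] and saturated event-triggered control [6].

On the optimization side, unconstrained impulsive transfers are characterized by the primer vector and its dual formulation [7], [8], and closed-form maneuvers are given in [9]. Numerical methods handle magnitude bounds over time windows [10]. The solver of Hunter and D'Amico [11], which is closest to our constraints, also handles a minimum spacing, with a bound on suboptimality for each computed plan. For bounded continuous thrust, the large-amplitude minimum time of oscillators is well understood [12], as is the switching structure of one-orbit in-plane minimum-fuel transfers [13]. A dwell time makes the set of controls nonconvex. We know of no earlier formula for the optimal rate or the time–fuel trade-off in its presence.

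This paper gives such formulas. The usual primer-vector argument reduces the question to maximizing $\sum(|\cos\theta_h|-\mu)$ over separated firing times $\theta_h$, where $\mu$ is a price for fuel. This resembles a Frenkel–Kontorova ground-state problem [14] with a hard core. Our main step finds its exact long-run value for every separation and every price. The fastest patterns can span arbitrarily many orbits. For the smaller out-of-plane dwell time used in [1], and at large amplitude, the printed law can be made 31.8 times faster and no more. It can be made 9.8 times faster for 1.6% more fuel.

Section II states the problem. Sections III and IV treat the out-of-plane and in-plane motions, and Section V combines them. Section VI evaluates the bounds, and Section VII concludes.

## II. Problem Statement

### A. HCW model

Let $n$ be the orbital rate of the target. The relative position $r$ and velocity $v=\dot r$ obey

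$$\ddot r_x=3n^2r_x+2n\dot r_y,\qquad \ddot r_y=-2n\dot r_x,\qquad \ddot r_z=-n^2r_z .$$

An impulse produces $v^+=v+u_{\rm M}u$, where $u_{\rm M}$ is the saturation level. We measure time by $\theta=nt$, so that one orbit lasts $2\pi$. We use the coordinates of [1] in normalized complex form:

$$z=\frac{v_z+inr_z}{u_{\rm M}},\quad w=\frac{v_x-i(3nr_x+2v_y)}{u_{\rm M}},\quad a=\frac{nr_y-2v_x}{u_{\rm M}},\quad b=-\frac{6nr_x+3v_y}{u_{\rm M}}.$$

Here $z$ and $w$ are the two oscillations, $a$ is the along-track offset and $b$ is the drift. The dynamics become

$$\begin{aligned}
z'&=iz,& w'&=iw,& a'&=b,& b'&=0,\\
z^+&=z+u_z,\quad& w^+&=w+u_x-2iu_y,\quad& a^+&=a-2u_x,\quad& b^+&=b-3u_y .
\end{aligned}\tag{1}$$

### B. Propulsive model and constraints

A sequence of impulses $u_h$ at times $\theta_h$ on one axis is *admissible* for the dwell time $d>0$ if

$$|u_h|\le1,\qquad \theta_{h+1}-\theta_h\ge d .$$

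Its *fuel* is $\sum|u_h|$. The three axes fire independently, with dwell times $d_x,d_y,d_z$, and their fuels add. A timer threshold $\tau^M\le1$ in [1] corresponds to $d=2\pi\tau^M$. For a maneuver on $[0,T]$, the initial state is taken before all impulses and the final state after them.

### C. Objectives

We seek:

- a lower bound on time and fuel that holds for all admissible controls, whether open loop or feedback;
- maneuvers that match it, and an out-of-plane feedback with the same rates;
- the loss caused by the design choices of [1].

## III. Performance limits in the $z$ direction

### A. Firing patterns

Write $d=d_z$ and define

$$N=\lfloor\pi/d\rfloor,\qquad M=\max\{1,\lceil d/\pi\rceil-1\},\qquad C_d=(M+2)\pi,$$

$$s=\pi-Nd,\qquad \delta=(N+1)d-M\pi,\qquad K=\lfloor s/\delta\rfloor .$$

If $d\le\pi$, then $M=1$. In that case $N$ dwell times fall short of half an orbit by $s$, and $N+1$ exceed it by $\delta$. If $d>\pi$, then $N=0$, $s=\pi$ and $d>M\pi$. In both cases $0<\delta\le\pi$.

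Introduce the centered burst $B_j=\{(h-\frac{j+1}2)d:1\le h\le j\}$ and the sums

$$S_j(\gamma)=\sum_{h=1}^j\cos\Big(\big(h-\tfrac{j+1}{2}\big)\gamma\Big)=\frac{\sin(j\gamma/2)}{\sin(\gamma/2)},$$

with $S_0=0$ and $S_1=1$ for all $\gamma$. A *pattern* is one of the following sets of firing times. Each has a length $\ell$ in half orbits, a number of impulses $m$ and a gain $g$.

- For $1\le j\le N$, the pattern $P_j=B_j$ has $(\ell,m,g)=(1,j,S_j(d))$.
- For $1\le k\le K$, the pattern
$$Q_k=B_N\cup\bigcup_{c=1}^k\Big(\pi+(c-1)M\pi+\big(c-\tfrac{k+1}2\big)\delta+B_{N+1}\Big)$$
has
$$\ell_k=kM+1,\qquad m_k=N+k(N+1),\qquad g_k=S_N(d)+S_{N+1}(d)S_k(\delta).\tag{2}$$

We also use (2) for $k=0$ and $k=K+1$. For $k=0$ it describes $P_N$, or the empty set if $N=0$.

The centers of the $k$ long bursts of $Q_k$ are $(N+1)d$ apart, so these bursts form a single progression of step $d$. If $N\ge1$, this progression is centered midway between $B_N$ and $\pi\ell_k+B_N$. The idle time $\pi\ell-md$ equals $\pi-jd$ for $P_j$ and $s-k\delta$ for $Q_k$, so it lies in $[0,\pi)$. Hence every pattern, repeated with period $\pi\ell$, respects the dwell time.

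The *offset* of a time is its signed distance to the nearest multiple of $\pi$. The offsets of a pattern are symmetric about zero. They lie in $(-\pi/2,\pi/2)$, because $(j-1)d<\pi$ and $Nd+(k-1)\delta<\pi$. Therefore

$$\sum_{\theta\in\text{pattern}}\operatorname{sign}(\cos\theta)\,e^{-i\theta}=g,\tag{3}$$

and this remains true after translation by a multiple of $\pi$.

Mixing the patterns $p$ leads to the function

$$R_d(T,F)=\max\Big\{\sum_p\lambda_pg_p:\ \lambda_p\ge0,\ \ \pi\sum_p\lambda_p\ell_p\le T,\ \ \sum_p\lambda_pm_p\le F\Big\}.\tag{4}$$

It is nondecreasing, piecewise linear and positively homogeneous. We will show that it is the largest amplitude that can be removed in time $T$ with fuel $F$, up to a bounded shift of $T$.

### B. Optimality of the patterns

**Lemma 1.** *Every admissible sequence contained in an interval of length $T$, with fuel at most $F$, satisfies*

$$\sum_h|u_h||\cos\theta_h|\le R_d(T+C_d,F).$$

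*Proof.* By linear programming duality, there are $\nu,\mu\ge0$ such that $R_d(T+C_d,F)=\nu(T+C_d)+\mu F$ and

$$g_p-\mu m_p\le\pi\nu\ell_p\quad\text{for every pattern }p.\tag{5}$$

It suffices to prove that every $d$-separated set $\Theta$ in the interval satisfies

$$\sum_{\theta\in\Theta}(|\cos\theta|-\mu)\le\nu(T+C_d).\tag{6}$$

Indeed, the lemma follows by applying (6) to the firing times at which $|\cos\theta_h|>\mu$ and using $|u_h|\le1$.

*Step 1: cells and runs.* The cell of index $c$ is $[c\pi-\pi/2,c\pi+\pi/2)$. It contains at most $N+1$ points of $\Theta$, and we call it *full* if it contains that many. A *run* of length $k$ is a maximal sequence of full cells with indices $c,c+M,\dots,c+(k-1)M$. We claim that every run satisfies

$$k\le K+1,\qquad \sum_{\text{run}}|\cos\theta|\le S_{N+1}(d)S_k(\delta).\tag{7}$$

Let $\psi_1,\dots,\psi_H$, with $H=k(N+1)$, be the offsets of its points from their cell centers, in chronological order. Let $\psi_1^*,\dots,\psi_H^*$ list the sets $(c-\frac{k+1}2)\delta+B_{N+1}$ for $c=1,\dots,k$, each in increasing order.

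The difference $\psi_{h+1}-\psi_h$ is at least $d$ within a cell, and at least $d-M\pi$ between successive cells of the run. The sequence $\psi^*$ attains both bounds. Hence $e_h=\psi_h-\psi_h^*$ is nondecreasing. In particular,

$$Nd+(k-1)\delta=\psi_H^*-\psi_1^*\le\psi_H-\psi_1<\pi .$$

This gives $k\le K+1$ and $|\psi_h^*|<\pi/2$.

Put $\Pi_h=\sum_{j\le h}\sin\psi_j^*$. At the end of the $c$-th cell of the run,

$$\Pi_{c(N+1)}=S_{N+1}(d)\sum_{j=1}^c\sin\Big(\big(j-\tfrac{k+1}2\big)\delta\Big)\le0,$$

with equality for $c=0$ and $c=k$. Within a cell the increments of $\Pi_h$ increase, so $\Pi_h$ is convex there. Thus $\Pi_h\le0$ for all $h$. Concavity of the cosine on $[-\pi/2,\pi/2]$ and summation by parts give

$$\sum_h(\cos\psi_h-\cos\psi_h^*)\le-\sum_he_h\sin\psi_h^*=\sum_{h<H}\Pi_h(e_{h+1}-e_h)\le0 .$$

This proves (7). The same argument, with $\psi^*$ listing $B_j$, shows that $\sum|\cos\theta|\le S_j(d)$ over any single cell with $j$ points.

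*Step 2: inequality (5) extends to $(\ell_k,m_k,g_k)$ for $k=K+1$.* It holds for the index $K$, trivially so if that index describes the empty set. The ratio $m_j/\ell_j$ is nondecreasing because $N+1\ge NM$. It therefore suffices to show that $g_k/\ell_k\le g_{k-1}/\ell_{k-1}$.

Write $\Delta_j=g_j-g_{j-1}$. Since $\ell_k/\ell_{k-1}\ge1+1/k$, it is enough to prove $k\Delta_k\le g_{k-1}$, that is,

$$k\Delta_k-\sum_{j=1}^{k-1}\Delta_j\le g_0.\tag{8}$$

Let $\kappa_j=\cos(j\delta/2)$. Since $s<k\delta\le2\pi$, the sequence $\kappa_0,\dots,\kappa_k$ decreases and $\kappa_k\le\cos(s/2)$. The addition formulas give

$$\Delta_j=S_{N+1}(d)\,\frac{\kappa_j+\kappa_{j-1}}{1+\kappa_1},$$

so $\Delta_j$ is nonincreasing for $j\le k$. If $N\ge1$, then

$$S_{N+1}(d)=\frac{\kappa_1}{\sin(d/2)},\qquad g_0=\frac{\cos(s/2)}{\sin(d/2)} .$$

Hence $S_{N+1}(d)\cos(s/2)=\kappa_1g_0$. This identity also holds for $N=0$, when both sides vanish.

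If $k=1$, then $s<\delta\le\pi$ forces $N\ge1$, and $\Delta_1=S_{N+1}(d)\le g_0$. If $k\ge2$, the left side of (8) is at most

$$2\Delta_k-\Delta_{k-1}=S_{N+1}(d)\frac{2\kappa_k+\kappa_{k-1}-\kappa_{k-2}}{1+\kappa_1}\le\frac{2S_{N+1}(d)\cos(s/2)}{1+\kappa_1}=\frac{2\kappa_1}{1+\kappa_1}g_0\le g_0 .$$

*Step 3: summation.* Put $\sigma_j=S_j(d)-\mu j$. By (5), $\sigma_j\le\pi\nu$ for $0\le j\le N$. So a cell that is not full contributes at most $\pi\nu$ to (6).

If $\sigma_{N+1}\le\sigma_N$, the same bound holds for full cells.

Suppose instead that $\sigma_{N+1}>\sigma_N$. Then $\sigma_j\le\sigma_N$ for all $j\le N$. This is trivial for $N=0$. For $N\ge1$ it follows from the concavity of $\sin(jd/2)$ on $0\le j\le N+1$.

To a run of length $k$ starting at $c$, assign the $\ell_k$ cells $c,c+1,\dots,c+kM$. The last of these is not full, by maximality. If $M>1$, the cells skipped by the progression are empty, because $d>M\pi$. Each group thus begins with a full cell and contains no full cell of another run, so the groups are disjoint. By (7), (5) and Step 2, a group contributes at most

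$$S_{N+1}(d)S_k(\delta)-\mu k(N+1)+\sigma_N=g_k-\mu m_k\le\pi\nu\ell_k .$$

In both cases, the sum in (6) is at most $\pi\nu$ times the number of cells involved. The interval meets at most $T/\pi+2$ cells, and the groups add at most $M$ more. This proves (6). ∎

**Theorem 1.** *Let $d>0$ and $T,F\ge0$.*

*(i) Every admissible control on $[0,T]$ with fuel at most $F$ satisfies*
$$|z(0)|-|z(T)|\le R_d(T+C_d,F).$$

*(ii) If $|z(0)|\le R_d(T,F)$, then some admissible control with fuel at most $F$ brings $z$ to zero by time $T+3C_d$.*

*Proof.* Shift the clock so that the free motion is $|z(0)|e^{i\theta}$. The quantity $e^{-i\theta}z$ then starts at $|z(0)|$, is constant along flows, and changes by $u_he^{-i\theta_h}$ at each impulse. Taking real parts and applying Lemma 1 gives (i).

For (ii), the program (4) has an optimal solution with at most two nonzero $\lambda_p$. Scale it down so that $\sum\lambda_pg_p=|z(0)|$. By (3), firing a pattern with $u_h=-\eta\operatorname{sign}(\cos\theta_h)$, where $0\le\eta\le1$, subtracts $\eta g$ from $e^{-i\theta}z$ and uses fuel $\eta m$.

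For each of the two patterns, fire $\lfloor\lambda_p\rfloor$ consecutive periods with $\eta=1$. A nonzero remainder $f=\lambda_p-\lfloor\lambda_p\rfloor$ is handled as follows.

- For $P_j$, fire one copy with $\eta=f$.
- For $Q_k$, fire one copy of $Q_{k'}$, with $k'=\lceil fk\rceil$ and $\eta=fg_k/g_{k'}$.

To justify the second choice, note that $S_j(\gamma)/j$ is nonincreasing in $j$ while $j\gamma\le2\pi$. Hence $g_k/k$ is nonincreasing, which gives $\eta\le1$. Moreover, $g_k/m_k$ is the weighted mean of $S_N(d)/N$, with weight $N$ (absent if $N=0$), and of the smaller number

$$\frac{S_{N+1}(d)}{N+1}\cdot\frac{S_k(\delta)}{k},$$

with weight $k(N+1)$. As $k$ grows, this number decreases and its weight increases. So $g_k/m_k$ is nonincreasing, which gives $\eta m_{k'}\le fm_k$.

In either case, the remainder has gain $fg_p$, fuel at most $fm_p$ and length at most $f\ell_p+M+1$.

We have at most four pieces, of total nominal duration at most $T+2(M+1)\pi$. In a piece of nominal duration $L$, the first and last impulses are at most $L-d$ apart. Translate each piece by a multiple of $\pi$, so that it starts within $\pi$ of the earliest permitted time. The maneuver then ends within time $T+(2M+6)\pi\le T+3C_d$. ∎

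For every feasible budget $F\ge|z(0)|$, Theorem 1 locates the minimum time in an interval of length $4C_d$. This is six orbits when $d\le2\pi$. Without a fuel constraint, only the best ratio $g/\ell$ matters. Since $S_j(d)$ increases for $j\le N$, we obtain the next statement.

**Corollary 1.** *The minimum time needed to bring $z$ to zero lies between $|z(0)|/\rho(d)-C_d$ and $|z(0)|/\rho(d)+3C_d$, where*

$$\boxed{\ \rho(d)=\frac1\pi\max_{0\le k\le K}\frac{S_N(d)+S_{N+1}(d)S_k(\delta)}{kM+1}\ }\tag{9}$$

**Remark 1.** If $\pi/d$ is an integer, then $\rho(d)=1/(\pi\sin(d/2))$. For small $d$, this is asymptotic to the classical rate $2/(\pi d)$ of a continuous thrust bounded by $1/d$ (see [12]).

**Remark 2.** Long patterns cannot be avoided. Fix $N$ and let $d$ decrease to $d_0=\pi/(N+1)$. Then $\delta\to0$ and $K\to\infty$, so (9) gives $\pi\rho(d)\to S_{N+1}(d_0)$. A schedule of period $\pi\ell$, with $\ell$ a fixed integer, has a cell that is not full in every period, because $(N+1)d>\pi$. By Step 1, its gain per half orbit is in the limit at most

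$$\frac{S_N(d_0)+(\ell-1)S_{N+1}(d_0)}{\ell}<S_{N+1}(d_0).$$

Such schedules are therefore strictly slower than $\rho(d)$ when $d$ is close enough to $d_0$.

### C. A hybrid feedback for each pattern

The out-of-plane law of [1] applies $u_z=-\operatorname{sat}(\operatorname{Re}z)$, where $\operatorname{sat}$ is the unit saturation. It fires when its timer has expired, $\arg z\in[0,\pi/4]$ modulo $\pi$, and $q_z\operatorname{Re}z\ge0$. The sign $q_z$ is reversed at every jump.

**Proposition 1.** *For $d\le2\pi/3$ and $|z(0)|\ge4$, this law reaches zero in time $\pi|z(0)|+O(1)$ with fuel $|z(0)|+O(1)$.*

*Proof.* The first jump occurs within time $d+2\pi$. By symmetry, suppose that it occurs with $\arg z\in[0,\pi/4]$. Afterwards $0\le\arg z\le\pi/4+\arcsin(1/4)<\pi/3$. The sign and sector tests forbid another jump before $\arg z=\pi$. At that point the timer has expired and a jump is forced. From then on, jumps occur on the real axis every half orbit. Each one lowers $|z|$ by $\min\{1,|z|\}$ and uses that amount of fuel. ∎

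This law thus has the rates of $P_1$: it is fuel-optimal up to a constant, but it gains no speed from a short dwell time. We now keep its jump formula and change only its trigger.

Fix a pattern with times $\theta_1<\dots<\theta_m$ and parameters $(\ell,m,g)$. Let $d_1=d$, and let $d_q=\theta_q-\theta_{q-1}$ for $q\ge2$. Put $\varepsilon=|\cos\theta_1|/2>0$ and

$$\Sigma=\big\{z:|\operatorname{Im}(ze^{-i\theta_1})|\le\min\{1,\varepsilon|z|\}\big\}.$$

With a timer $\tau\in[0,2\pi\ell]$ and a cyclic counter $q\in\{1,\dots,m\}$, consider the hybrid system, in the sense of [3],

$$\begin{aligned}
&z'=iz,&&\tau'=\min\{1,2\pi\ell-\tau\},&&q'=0&&\text{on }\mathcal C,\\
&z^+=z-\operatorname{sat}(\operatorname{Re}z),&&\tau^+=0,&&q^+=q+1\ (\mathrm{mod}\ m)&&\text{on }\mathcal D .
\end{aligned}\tag{10}$$

Here $\mathcal D=\{\tau\ge d_q,\text{ and either }q\ge2\text{ or }z\in\Sigma\}$, and $\mathcal C$ is the closure of the complement of $\mathcal D$. The impulses of (10) are admissible, since every $d_q\ge d$.

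**Theorem 2.** *The set $\{z=0\}$ is globally asymptotically stable for (10). For each $r_0>0$ there is a constant $c_0$, independent of the initial state, such that every maximal solution satisfies $|z|\le r_0$ after time $\pi\ell|z(0)|/g+c_0$ and uses total fuel at most $m|z(0)|/g+c_0$.*

*Proof.* Maximal solutions are defined for all time, because they are bounded, $\mathcal C\cup\mathcal D$ is the whole state space, and jumps are $d$ apart. As in [1], $|z|^2$ is constant along flows and decreases by at least $\operatorname{Re}z\cdot\operatorname{sat}(\operatorname{Re}z)$ at a jump.

Call the jumps with $q=1,\dots,m$ a *cycle*. A nonzero free motion crosses the interior of $\Sigma$ every half orbit, so cycles start at bounded intervals while $z\ne0$. On $\Sigma$ we have $|\operatorname{Re}z|\ge(\sqrt3-1)\varepsilon|z|$. Hence, on any bounded set, $|z|$ contracts by a fixed factor in each cycle. This proves global asymptotic stability. It also bounds the remaining fuel, and the time to reach $|z|\le r_0$, from any bounded set.

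It remains to study cycles at large amplitude. Set the clock to $\theta_1$ at the start of such a cycle. Up to a sign, $e^{-i\theta}z=X+iY$ at that time, with $X$ large and $|Y|\le1$. During the cycle, $e^{-i\theta}z$ stays within $m+1$ of $X$. Since $\cos\theta_q\ne0$, the $q$-th impulse equals $-\operatorname{sign}(\cos\theta_q)$. By (3), the cycle ends with $e^{-i\theta}z=X-g+iY$.

The amplitude therefore falls by $g+O(X^{-2})$. These errors have a bounded sum over successive cycles. So there are at most $|z(0)|/g+O(1)$ cycles at large amplitude, and each uses fuel $m$.

At time $\theta_1+\pi\ell$, the subsequent free motion is in $\Sigma$ with the same coordinate $Y$, and the timer has expired. It expired at most $\pi\ell-md<\pi$ earlier. Passages through $\Sigma$ last $O(1/X)$ and recur every $\pi$, so the next cycle cannot start in an earlier passage. During a passage, the coordinate $Y$ increases from $-1$ to $1$.

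If $Y<1$, the next cycle is therefore forced to start by $\theta_1+\pi\ell$, with a coordinate at most $Y$. If $Y=1$, either the same happens, or the cycle starts in the following passage with coordinate $-1$. Thus at most one of these cycles is followed by the next after more than $\pi\ell$, which proves the time bound. ∎

For a pattern attaining (9), Theorem 1(i) shows that no admissible law reaches a given neighborhood of the origin more than a bounded time earlier than (10).

## IV. Performance limits in the $(x,y)$ plane

### A. Drift-free initial states

By (1), both in-plane thrusters act on $w$, and the along-track one has twice the effect. This suggests the function

$$W(T,F)=\max_{F_x+F_y=F,\ F_x,F_y\ge0}\big[R_{d_x}(T,F_x)+2R_{d_y}(T,F_y)\big].$$

The side effects on $a$ and $b$ will be cancelled by delayed copies of a maneuver, a device borrowed from input shaping [15].

**Theorem 3.** *There is a constant $C$, depending only on $d_x$ and $d_y$, with the following properties.*

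*(i) Every admissible in-plane control on $[0,T]$ with fuel at most $F$ satisfies*
$$|w(0)|-|w(T)|\le W(T+C,F).$$

*(ii) If $b(0)=0$ and $|w(0)|\le W(T,F)$, then $(w,a,b)$ can be brought to zero within time $T+C(1+\sqrt{|a(0)|})$, with fuel at most $F+\sqrt{|a(0)|}$.*

*Proof.* With the clock shifted as in Theorem 1, an impulse changes $\operatorname{Re}(e^{-i\theta}w)$ by $u_x\cos\theta-2u_y\sin\theta$. Lemma 1 is invariant under translation of the interval, so it applies to each thruster. This gives (i).

For (ii), use the original clock and a maximizing split $F=F_x+F_y$. Choose complex numbers $\zeta_x,\zeta_y$ with

$$\zeta_x-2i\zeta_y=-w(0),\qquad |\zeta_x|\le R_{d_x}(T,F_x),\qquad|\zeta_y|\le R_{d_y}(T,F_y).$$

Consider one thruster and drop its index. By homogeneity and Theorem 1(ii), some admissible sequence in $[0,T/4+3C_d]$ has $\sum u_he^{-i\theta_h}=\zeta/4$ and uses at most a quarter of that thruster's budget.

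Let $L$ be the least odd multiple of $\pi$ with $L\ge T/4+3C_d+d$. Fire four copies of the sequence, with delays $0,\ L,\ 2L+\pi,\ 3L+\pi$ and signs $+,-,-,+$. The result is admissible, ends by $4L+\pi=T+O(1)$, and satisfies

$$\sum u_he^{-i\theta_h}=\zeta,\qquad\sum u_h=0,\qquad\sum u_h\theta_h=0 .$$

Do this on both axes. By (1), the state becomes $(w,a,b)=(0,a(0),0)$.

If $a(0)\ne0$, wait for $d_y$ and restart the clock. Put $j=\lceil\sqrt{|a(0)|}\rceil$, and let $L$ now be the least odd multiple of $\pi$ with $L\ge j\max\{1,d_y\}$. Take a block of $j$ along-track impulses, spaced by $d_y$, all equal to $u=a(0)/(12jL)$. Note that $|u|\le1$. Fire four copies with delays $0,L,2L,3L$ and signs $+,+,-,-$.

The net effects on $w$ and $b$ vanish, and $a$ changes by $3\sum u_h\theta_h=-12juL=-a(0)$. This stage lasts at most $4L$ and uses fuel $|a(0)|/(3L)\le\sqrt{|a(0)|}$. ∎

### B. The cost of cancelling the drift first

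The in-plane design of [1] uses $u_y$ only to apply $b^+=b-3\operatorname{sat}(b/3)$, and leaves the rest to $u_x$. More generally, call a control *hierarchical* if $|b|$ is nonincreasing and $b$ never changes sign.

If $b(0)=0$, such a control has $u_y=0$, so Theorem 1(i) applies to $w$. Take $a(0)=0$, $d_x=d_y$ and $|w(0)|\to\infty$. By Theorem 3, a hierarchical control then needs asymptotically at least three times the minimum time. It also needs fuel at least $|w(0)|$, whereas the minimum fuel is $|w(0)|/2$. With an initial drift, the loss is unbounded.

**Theorem 4.** *Start from $(w,a,b)=(0,0,B)$ with $B\ge3$, and put $J=d_y(B-3)^2/12-1$. Every admissible hierarchical control that achieves $b(T)=0$ and $|a(T)|\le2$ uses fuel at least $J$ and has $T\ge d_x(J-1)$. In contrast, for fixed dwell times, some admissible control reaches the origin with time and fuel $O(B)$.*

*Proof.* At most $1+\theta/d_y$ along-track impulses occur in $[0,\theta]$. Hence

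$$b(\theta)\ge\max\{0,\ B-3-3\theta/d_y\}.$$

Since $b(T)=0$, it follows that $\int_0^Tb\,d\theta\ge d_y(B-3)^2/6$. From $a(T)=\int_0^Tb\,d\theta-2\sum u_x$ we obtain $\sum|u_x|\ge J$. There are thus at least $J$ radial impulses, which gives the time bound.

For the second claim, cancel $b$ with $\lceil B/3\rceil$ equal impulses spaced by $d_y$. This takes time and fuel $O(B)$, and leaves $|w|\le2B/3$ and $|a|=O(B^2)$. Wait for $d_y$ and apply Theorem 3(ii). ∎

**Remark 3.** Theorem 4 holds for any radial trigger. This matters because the trigger printed in the version of [1] that we use needs a correction. Its jump set requires $q_\alpha(\operatorname{Re}w-a/2)\ge0$, and $q_\alpha$ changes only at radial jumps. If $b=0$, $|w|<|a|/2$ and $q_\alpha=\operatorname{sign}a$, this condition never holds and $a$ remains constant. The global attractivity asserted in Theorems 3 and 4 of [1] therefore fails as printed. None of our proofs relies on those statements.

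## V. Combined maneuver

The two motions share only the deadline and the fuel budget. Theorems 1 and 3 therefore combine directly.

**Corollary 2.** *If $b(0)=0$, the minimum time for the full rendezvous is*

$$\max\left\{\frac{|z(0)|}{\rho(d_z)},\ \frac{|w(0)|}{\rho(d_x)+2\rho(d_y)}\right\}+O\big(1+\sqrt{|a(0)|}\big),$$

*where the implied constant depends only on the dwell times.*

*Proof.* When the fuel constraint is inactive, $R_d(T,F)=\rho(d)T$. Apply Theorems 1 and 3, running the two maneuvers simultaneously. ∎

With a budget $F$ and $b(0)=0$, the corresponding criterion is that some $F_z\in[0,F]$ satisfies

$$|z(0)|\le R_{d_z}(T,F_z),\qquad |w(0)|\le W(T,F-F_z).$$

It is necessary and sufficient, up to the additive terms in Theorems 1 and 3.

## VI. Numerical results

The table evaluates the formulas of Section III. It compares feedback (10) with the printed out-of-plane law of [1] in the limit $|z(0)|\to\infty$. By Proposition 1 and Theorem 2, the speed ratio is $g/\ell$ and the fuel ratio is $m/g$.

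| $\tau_z^M$ | Pattern | Speed ratio | Fuel ratio |
|---|---|---|---|
| 0.01 | $P_{10}$ | 9.84 | 1.016 |
| 0.01 | $P_{25}$ | 22.51 | 1.111 |
| 0.01 | $P_{50}$ (fastest possible) | 31.84 | 1.571 |
| 0.25 | $P_2$ (fastest possible) | 1.414 | 1.414 |
| 0.26 | $Q_5$ (fastest possible) | 1.290 | 1.422 |

The values 0.01 and 0.25 are those used in [1]. The last row illustrates Remark 2. A 4% increase in dwell time changes the fastest pattern from two impulses every half orbit to eleven impulses every three orbits.

The simulations in [1] report an extra impulse after a saturated one, which the printed sign test excludes at large amplitude. The ratios above refer to the printed law. The bounds of Theorem 1 apply to either implementation.

## VII. Conclusion

Under saturation and a dwell time, two families of firing patterns determine the out-of-plane time–fuel trade-off up to a bounded time. Changing only the trigger of the law in [1] attains the rates of each pattern. The same patterns govern drift-free in-plane rendezvous, up to an error of order $1+\sqrt{|a(0)|}$. From a state of pure drift, cancelling the drift monotonically raises the cost from linear to at least quadratic.

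Our in-plane maneuvers are open loop, and we have not determined the sharp constant for initial states with drift. Both questions remain for future work, together with eccentric reference orbits.
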